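# Schedule-Free Ratings in the Presence of Intransitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Bradley–Terry model fails, Elo ratings depend on who plays whom. This paper determines when a rating system of any kind can remove that dependence, and at what cost in games and memory.

First, we attach to every hereditary class of games a number $\gamma$, its *width*, which measures how freely individual match-ups can vary. Suppose that $m$ players have about $n$ games and $s$ bits of memory each, under an unknown schedule whose rates vary by a factor $\kappa$. The smallest attainable error in the round-robin scores is $\gamma\rho^k$, up to a factor $1+\rho^{2k}$. Here $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and, away from the jumps, $k=\lceil\log\min(n,s)/\log(m/n)\rceil$. For the class of all games we find the error exactly. Hence either any diverging number of games per player removes the dependence, or $m^{1-o(1)}$ are needed.

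Second, we show that no other notion of rating avoids this obstruction. Finally, we show that even with unlimited data, a schedule-free system defined by $D$ stability equations can be dictated by $D$ pairs of players.

**Keywords:** Elo rating system, pairwise comparisons, minimax estimation, memory constraints, shattering.

## 1. Introduction

A rating is meant to describe a player. Hamilton, Kalenkova and Roughan [13] showed that an Elo rating also describes the schedule. Every connected schedule leads to a unique final Elo score, but that score varies with the schedule unless the game follows the Bradley–Terry model. They expected the same to hold for Elo's descendants, and closed by asking how match-dependent scores might be avoided.

The difficulty is easy to describe. A good record can come from strength, or from meeting convenient opponents a little more often than inconvenient ones. A system that sees only results has to tell these explanations apart.

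There are two ways to do so. If match-ups are explained by playing styles, the system can learn the styles and correct for how often each was met. If match-ups are idiosyncratic, it can use *rematches*, because pairs that meet more often are over-represented among them. Rematches are rare in a large population, and recognising one takes memory.

We prove that these two mechanisms are all there is. The dividing line is not transitivity. For Rock-Paper-Scissors, multidimensional Elo models and the preferences of any population of voters, sparse data suffice to remove the schedule. For weakly transitive games they do not.

Our contributions are as follows.

- We determine the attainable error for every hereditary class of games, as a function of the number of games and the memory (Theorem 4.1). A single rating system achieves the upper bound for all classes. The lower bound covers every algorithm.
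- We deduce exactly when the schedule can be removed (Corollary 4.2).
- We show that the choice of rating is immaterial. When the schedule cannot be removed from Elo scores, any system that is insensitive to the schedule also fails to separate strong players from weak ones (Theorem 4.4).
- We prove an impossibility theorem for iterative systems with unlimited data (Theorem 4.5).

## 2. Background and Related Work

Failures of Elo outside its model are studied in [4, 5, 13, 21]. In particular, Tang, Wang and Jin [21] show that an uneven schedule can make it misorder even strongly transitive players. These works analyse particular systems. Our lower bounds concern all systems.

Under uniform sampling, average winning probabilities can be estimated by counting wins [20], and structured games can be estimated in full [8, 19]. Uneven sampling has been studied for low-rank matrices [6, 9, 10]. Our estimator divides one smoothed matrix by another, as that of Bhattacharya and Chatterjee [6] does. They assume that an entry's sampling probability is a function of its value. We assume neither this nor low rank.

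The width is a relative of the fat-shattering dimension [3]. Lemma 5.2 is a real-valued version of the block structure of graphs of bounded VC dimension [16]. The Ramsey argument of Lemma 6.1 is familiar for graphs [7], and our choice of partition uses the energy increment idea of [12].

Chebyshev approximation and moment matching are established tools for sparse discrete data. We take them from Wu and Yang [22]. The closest use that we know is by Zeng, Balakrishnan, Han and Kennedy [23], who estimate a treatment effect with unknown propensities and unlimited memory.

Memory–sample trade-offs for discrete distributions appear in [1, 11], and [1] also estimates polynomials from repeated hits. The recent paper [17] combines moment matching with memory constraints for entropy estimation. Section 6 has a similar aim, but must control a separate parameter for each player and keep the exact constant. It uses no result of [17]. The dimension count in Theorem 4.5 is related to lower bounds on calibration dimension [18].

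As in [13], $\sigma$ is the logistic function and $\odot$ is the entrywise product. Also $\mathrm{grad}(r)_{ij}=r_i-r_j$, and $\mathrm{div}(X)$ is the vector of row means of $X$. For $m\times m$ matrices we use the normalised norms

$$\|X\|_1=\frac1{m^2}\sum_{i,j}|X_{ij}|,\qquad \|X\|_2^2=\frac1{m^2}\sum_{i,j}X_{ij}^2,\qquad \|X\|_\square=\frac1{m^2}\max_{U,U'}\Big|\sum_{i\in U,\,j\in U'}X_{ij}\Big|.$$

## 3. Mathematical formulation

### 3.1 Terminology

A *game* on $m$ players is a matrix $P$ with entries in $[0,1]$ and $P_{ij}+P_{ji}=1$. The entry $P_{ij}$ is the probability that $i$ beats $j$. The *advantage matrix* is $A=\sigma^{-1}(P)$.

Fix $\kappa>1$. A *schedule* is a symmetric matrix $q$ with entries in $[1,\kappa]$. Each pair $\{i,j\}$ plays at the times of an independent Poisson process of rate $q_{ij}$, with independent outcomes. The season is the interval $[0,\lambda]$, where

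$$\lambda=n/m,\qquad 1\le n\le m.$$

Successive pairings are thus independent draws from a selection matrix proportional to $q$. Each player has between about $n$ and $\kappa n$ games on average. A constant schedule is called a *round robin*.

A *rating system with $s\ge1$ bits per player* has a state $X_t$ with at most $2^{sm}$ possible values. After each game, the new state is a measurable function of the old state, the time, the winner and the loser. The output $R\in[0,1]^m$ is a function of $X_\lambda$. These functions may use a random seed, and neither the seed nor their evaluation is charged to memory. Like Elo, the system is not told $P$ or $q$ and does not choose the matches.

The final Elo score is the zero-sum solution of the *stability equation* [13]

$$\mathrm{div}(q\odot P)=\mathrm{div}\big(q\odot\sigma(\mathrm{grad}\,r)\big).$$

Write $r^\circ(P)$ for its solution under a round robin. It determines, and is determined by, the *round-robin score* $b(P)=\mathrm{div}(P)$.

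Let $m\to\infty$, with $n$ and $s$ depending on $m$. An error $\xi$ is *attainable* on a class $\mathcal G$ of games if some sequence of systems satisfies

$$\sup_{P,\,q}\ \frac1m\,\mathbb E\,\#\{i:|R_i-b_i(P)|>\xi\}\to0,$$

where $P$ ranges over the $m$-player games in $\mathcal G$ and $q$ over all schedules. Let $\mathrm{err}(\mathcal G)$ be the infimum of the attainable errors. We ask two questions.

- What is $\mathrm{err}(\mathcal G)$, and when is it zero?
- Could a different notion of rating, or unlimited data, make the problem easy?

### 3.2 The Width of a Class

A class $\mathcal G$ is *hereditary* if it contains arbitrarily large games and is closed under deleting and relabelling players.

A *pattern* is a finite $0/1$ matrix $Y$. A game *realises $Y$ within $\eta$ of $(p_0,p_1)$* if it has distinct players $u_1,u_2,\dots,v_1,v_2,\dots$ such that $|P_{u_iv_j}-p_{Y_{ij}}|\le\eta$ for all $i,j$. The pair $(p_0,p_1)$ is *shattered* if, for every $Y$ and every $\eta>0$, some game in $\mathcal G$ does so. The *width* of $\mathcal G$ is

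$$\gamma(\mathcal G)=\sup\big(\{0\}\cup\{p_1-p_0:(p_0,p_1)\text{ is shattered}\}\big).$$

The class of all games has width $1$. Section 7 gives other examples.

### 3.3 A Polynomial and Its Dual

Fix $k\ge1$, and let $T_k$ be the Chebyshev polynomial of degree $k$. Put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad S(x)=T_k\Big(\frac{\kappa+1-2x}{\kappa-1}\Big),\qquad \varepsilon=\frac1{S(0)}=\frac{2\rho^k}{1+\rho^{2k}}.$$

The polynomial $g=1-\varepsilon S$ has no constant term, so

$$g(x)=\sum_{h=1}^k g_hx^h,\qquad 1-\varepsilon\le g\le1+\varepsilon\ \text{ on }[1,\kappa].\tag{1}$$

Let $x_0<\dots<x_k$ be the points of $[1,\kappa]$ with $S(x_h)=(-1)^h$. Lagrange interpolation gives $f(0)=\sum_h l_hf(x_h)$ for every polynomial $f$ of degree at most $k$. The coefficient $l_h=\prod_{h'\ne h}x_{h'}/(x_{h'}-x_h)$ has sign $(-1)^h$. Taking $f=1$ and $f=S$ gives $\sum l_h=1$ and $\sum|l_h|=1/\varepsilon$.

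The signed measure $\nu=\varepsilon\sum_h l_h\delta_{x_h}$ therefore has positive and negative parts $\nu_\pm$ of masses $(1\pm\varepsilon)/2$. Moreover,

$$\nu-\varepsilon\delta_0\ \text{ annihilates all polynomials of degree at most }k.\tag{2}$$

Below, $C$ denotes constants depending only on $\kappa$ and $k$.

## 4. Dependence on the Selection Matrix

We state the main theorem first and draw its consequences. Its two halves are proved in Sections 5 and 6.

**Theorem 4.1.** *Let $\mathcal G$ be a hereditary class of width $\gamma$, and fix $k\ge1$.*

*(a) If $\min\{n,\,s/\log m\}\,\lambda^{k-1}\to\infty$, then*

$$\mathrm{err}(\mathcal G)\le\gamma\rho^k.$$

*The system achieving this does not depend on $\mathcal G$. For the class of all games, the bound improves to $\varepsilon/2$.*

*(b) If $\min\{n,\,s\log^2m\}\,\lambda^{k}\to0$, then*

$$\mathrm{err}(\mathcal G)\ge\frac{\gamma\varepsilon}2=\frac{\gamma\rho^k}{1+\rho^{2k}}.$$

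Suppose that $n=m^{\alpha+o(1)}$ and $s=m^{\beta+o(1)}$, with $0<\alpha<1$ and $\beta>0$. Unless the following ratio is an integer, both hypotheses hold for

$$k=\Big\lceil\frac{\min(\alpha,\beta)}{1-\alpha}\Big\rceil.$$

For the class of all games we then have exactly

$$\mathrm{err}=\frac{1}{2\,T_k\big(\frac{\kappa+1}{\kappa-1}\big)}.$$

The error is a staircase. With $\kappa=4$ and ample memory it equals $3/10$ until $n$ reaches $m^{1/2}$, then $9/82$ until $m^{2/3}$, then $27/730$ until $m^{3/4}$, and so on.

**Corollary 4.2.** *Let $n\to\infty$ and $s\ge\log^2m$. If $\gamma=0$, then $\mathrm{err}(\mathcal G)=0$. If $\gamma>0$, then $\mathrm{err}(\mathcal G)=0$ if and only if*

$$\frac{\log(m/n)}{\log\min(n,s)}\to0.$$

*In particular, positive width forces $n=m^{1-o(1)}$, whatever the memory.*

*Proof.* For $\gamma=0$, apply (a) with $k=1$. Otherwise put $u=\min(n,s)$. Then $\min\{n,s/\log m\}\ge\sqrt u$ and $\min\{n,s\log^2m\}\le u^2$. If the ratio tends to zero, (a) applies for every $k$. If not, then $\lambda\le u^{-c}$ along a subsequence, for some $c>0$. The proof of (b) applies along that subsequence with any $k>2/c$. ∎

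The same conclusions hold on the Elo scale.

**Corollary 4.3.** *Suppose that $|A_{ij}|\le a$ throughout $\mathcal G$. Define $\mathrm{err}^\circ$ like $\mathrm{err}$, with real outputs and with $r^\circ$ in place of $b$. Then*

$$2\,\mathrm{err}(\mathcal G)\le\mathrm{err}^\circ(\mathcal G)\le C_a\,\mathrm{err}(\mathcal G),$$

*where $C_a$ depends only on $a$.*

*Proof.* We first bound $r=r^\circ(P)$. Put $p=\sigma(-a)$. The vector $r$ minimises the mean cross-entropy between $P$ and $\sigma(\mathrm{grad}\,r)$. That mean equals $\log2$ at zero, and is at least $p\,m^{-2}\sum|r_i-r_j|\ge p\,m^{-1}\sum|r_i|$. So at most a fraction $p/2$ of the ratings exceed $2/p^2$, and

$$p\le1-b_i\le p/2+\exp(2/p^2-r_i).$$

With the symmetric bound, this gives $|r_i|\le L:=2/p^2+\log(2/p)$.

For $r'\in[-L,L]^m$, put $d=r-r'$ and $b'=\mathrm{div}\,\sigma(\mathrm{grad}\,r')$. By the mean value theorem,

$$b_i-b_i'=\frac1m\sum_jc_{ij}(d_i-d_j),\qquad c:=\sigma'(2L)\le c_{ij}=c_{ji}\le\tfrac14.$$

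Write $\|\cdot\|$ for the root mean square of a vector. Then $|b_i-b_i'|\le(|d_i|+\|d\|)/4$. Clipping an estimate of $r$ to $[-L,L]$ and using it as $r'$ gives the first inequality.

If $r'$ has sum zero, multiplying the identity by $d_i$ and summing gives $c\|d\|\le\|b-b'\|$. The identity also gives $c|d_i|\le|b_i-b_i'|+\|d\|/4$.

Given a system attaining $\xi$, choose a game $P'$ with advantages bounded by $a$ whose score is within $\xi$ of $R$ for as many players as possible. Then $|b_i-b_i(P')|\le2\xi$ for all but an expected $o(m)$ players. Output $r'=r^\circ(P')$. The last two bounds give the second inequality. ∎

### 4.1 Other Notions of Rating

One might hope that the Hodge rank, or some rating yet to be invented, is easier to free from the schedule. To rule this out, we drop the target altogether. For a system with outputs in $[0,1]$, such as percentiles, define

$$\mathrm{dep}=\sup_{P,\,q}\ \frac1m\sum_i\big|\mathbb E_{P,q}R_i-\mathbb E_{P,\mathbf 1}R_i\big|.$$

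Here $P$ ranges over the $m$-player games in $\mathcal G$, and $\mathbf 1$ is the round robin of rate one.

A *trial* is a random game in $\mathcal G$ with a set $\mathcal A$ of $\lfloor m/2\rfloor$ test players, who have independent, identically distributed strengths $x_i\in[0,1]$. Given the strengths, the entries $P_{ij}$ with $i\in\mathcal A$ and $j\notin\mathcal A$ are independent. Up to an error $m^{-3}$, each equals $p_1$ with probability $x_i$ and $p_0$ otherwise.

**Theorem 4.4.** *Assume the hypothesis of Theorem 4.1(b). Let $p_0<p_1$ be shattered, and fix $\tau\in(0,1/2)$. There are trials, and intervals $J^-\subset[0,\tau]$ and $J^+\subset[1-\tau,1]$ of fixed positive probability, such that every system satisfies, under the round robin $\mathbf 1$,*

$$\frac1m\sum_{i\in\mathcal A}\Big|\mathbb E[R_i\mid x_i\in J^+]-\mathbb E[R_i\mid x_i\in J^-]\Big|\le\frac{4\,\mathrm{dep}}{\tau\varepsilon}+o(1).$$

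For the class of all games, a system with $\mathrm{dep}\to0$ thus gives the same expected rating to a test player who beats 99% of the non-test players as to one who loses to 99% of them. The proof is in Section 6.3.

### 4.2 Iterative Systems with Unlimited Data

An *iterative system of dimension $D$* has a state $x$, displays ratings determined by $x$, and moves by a multiple of $U_{ij}(x)\in\mathbb R^D$ when $i$ beats $j$. The functions $U_{ij}$ are arbitrary. A state is *final* for $(P,q)$ if

$$\sum_{i\ne j}q_{ij}P_{ij}U_{ij}(x)=0.$$

For Elo this is the stability equation. A system that keeps $d$ numbers per player has $D=dm$.

**Theorem 4.5.** *Fix $w\in(0,1/2]$, and let $\mathcal O$ be the set of $m$-player games with all $|P_{ij}-1/2|<w$. Suppose that each $P\in\mathcal O$ has a final state under every schedule. Suppose also that all these final states display the same ratings $F(P)$, with $F$ continuous. Then for any $P,P^*\in\mathcal O$, one can change at most $D$ pairs of $P^*$ to obtain $P'\in\mathcal O$ with $F(P')=F(P)$.*

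*Proof.* For a pair $e=\{i,j\}$ with $i<j$, write $P_e=P_{ij}$. Choose a smooth function $\psi_e$ on $(1/2-w,1/2+w)$ that has $\psi_e''>0$, is minimised at $P_e^*$, and tends to infinity at both ends. The function $\Psi(P')=\sum_e\psi_e(P'_e)$ has compact sublevel sets. It therefore attains its minimum on $\{F=F(P)\}$, say at $P'$.

Let $E$ be the set of pairs where $P'$ and $P^*$ differ, and suppose that $|E|>D$. Let $x$ be final for $P'$ under the constant schedule $\bar q=(1+\kappa)/2$. For $e\in E$, put $\beta_e=\psi_e'(P_e')/\psi_e''(P_e')\ne0$, and perturb both the schedule and the game:

$$q_e=\bar q\,(1+t_e),\qquad \tilde P_e=P'_e+\frac{\beta_et_e}{1+t_e}.$$

Both $q_e\tilde P_e$ and $q_e(1-\tilde P_e)$ are affine in $t_e$. So $x$ remains final whenever $(t_e)_{e\in E}$ solves $D$ homogeneous linear equations, and these have a nonzero solution $t$.

For small $|u|$, the perturbation $ut$ gives a valid schedule and a game $\tilde P\in\mathcal O$ with $F(\tilde P)=F(P)$. However,

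$$\frac{d^2}{du^2}\Psi(\tilde P)\Big|_{u=0}=\sum_{e\in E}t_e^2\big(\psi_e''\beta_e^2-2\psi_e'\beta_e\big)=-\sum_{e\in E}t_e^2\psi_e''\beta_e^2<0.$$

This contradicts minimality. ∎

With $d$ numbers per player, an average of $2d$ opponents per player can thus overrule all other results.

In particular, $F=r^\circ$ requires $D\ge\binom m2$. To see this, take $P_{ij}=1/2+w'$ for all $i<j$, with $w'$ close to $w$, and let $P^*$ be the transpose of $P$. The ratings determine $b$, and hence $\sum_{i<j}(j-i)P_{ij}$. No game in $\mathcal O$ that agrees with $P^*$ on even one pair reaches this value. Keeping a running win rate for every pair shows that $\binom m2$ is exact.

## 5. Existence of Schedule-Free Ratings

We prove Theorem 4.1(a) in two parts. The first uses rematches to replace the schedule $q$ by the flatter schedule $G=g(q)$, where $g$ acts entrywise. The second groups similar players to remove as much of the remaining bias as the class allows.

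### 5.1 Part 1: Rematches

**Lemma 5.1.** *Put $W=G\odot P$. Under the hypothesis of (a), there are a system with $s$ bits per player and a sequence $\omega_m\to0$ such that the final state determines a matrix $\hat W$ with*

$$\mathbb P\big(\|\hat W-W\|_\square>\omega_m\big)\le\omega_m\qquad\text{for all }P,q.$$

*Proof.* By ignoring the end of the season we can divide $n$ by a slowly diverging factor, which preserves the hypothesis. So assume that $\lambda\to0$. Put

$$\ell=\min\Big\{\frac nk,\ \frac{s}{3\kappa\log_2m}\Big\}.$$

Use one period of length $\ell/m$, followed by $k-1$ periods of length $\lambda/k$. List the winner and loser of each game in the first period, up to $\kappa\ell m$ entries. For each entry and each later period, keep one bit recording whether that pair met again.

For large $m$, an entry takes at most $3\log_2m$ bits, so the list fits in memory. The number of games in the first period is Poisson with mean at most $\kappa\ell m/2$. The list therefore overflows with probability $o(1)$.

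For $1\le h\le k$, let $B^{(h)}_{ij}$ indicate that $i$ beat $j$ in the first period and that they met in each of periods $2,\dots,h$. Put $\pi_h=(\ell/m)(\lambda/k)^{h-1}$. By hypothesis $m\pi_h\to\infty$. Uniformly for $i\ne j$,

$$\mathbb EB^{(h)}_{ij}=\pi_h\big(q_{ij}^hP_{ij}+o(1)\big).$$

The sum of $B^{(h)}$ over a rectangle $U\times U'$ is a sum of independent variables in $[0,2]$, one for each unordered pair. Its mean is at most $\kappa^k\pi_hm^2$. By Bernstein's inequality, for $\eta\le1$ it deviates from its mean by $\eta\pi_hm^2$ with probability at most $2\exp(-\eta^2\pi_hm^2/C)$.

Since $m\pi_h\to\infty$, we can take a union bound over the $4^m$ rectangles. Hence $\hat W=\sum_hg_hB^{(h)}/\pi_h$ converges to $W$ in cut norm, uniformly in probability. ∎

This already settles the class of all games. Output $\frac12+\frac12\mathrm{div}(\hat W-\hat W^T)$, clipped to $[0,1]$. With $W$ in place of $\hat W$, the $i$th entry is

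$$\frac12+\frac1m\sum_jG_{ij}\Big(P_{ij}-\frac12\Big),$$

which is within $\varepsilon/2$ of $b_i$ by (1). Using $\hat W$ changes the entries by at most $2\|\hat W-W\|_\square$ on average. So every $\xi>\varepsilon/2$ is attainable.

### 5.2 Part 2: Groups of Similar Players

A partition $\mathcal P$ of the players divides a matrix into blocks. Write $X_{\mathcal P}$ for the matrix obtained by averaging $X$ over each block.

#### Step 2.1. The structure of a class

**Lemma 5.2.** *For every $\eta\in(0,1)$ there is $M$ with the following property. Each sufficiently large game $P\in\mathcal G$ has a partition $\mathcal S$ into at most $M$ parts, and a matrix $P^*$ with $\|P-P^*\|_1\le\eta$, such that the entries of $P^*$ in each block lie in an interval of length $\gamma+\eta$.*

*Proof.* We use two standard facts [14] about colourings of pairs. Two disjoint sets are *$\zeta$-regular* in a colour if its density between them changes by at most $\zeta$ on passing to subsets that contain a fraction at least $\zeta$ of each.

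- *Regularity.* Given $\zeta$ and the number of colours, there is $M$ such that, for large $m$, any partition into $\lceil1/\zeta\rceil$ nearly equal parts has a refinement into at most $M$ nearly equal parts with the following property. All but $\zeta m^2$ pairs lie between parts that are $\zeta$-regular in every colour.
- *Counting.* Given a pattern $Y$ and $d>0$, let $\zeta$ be small enough. Suppose that two large sets are $\zeta$-regular in two colours, each of density at least $d$. Then they contain a copy of $Y$ with zeros in the first colour and ones in the second.

The set $\{(p_0,p_1)\in[0,1]^2:p_1-p_0\ge\gamma+\eta/2\}$ is compact, and none of its points is shattered. Each point thus has a pattern that is not realised in $\mathcal G$ within some tolerance $2t$. That pattern is not realised within $t$ of any point at distance at most $t$. By compactness, a finite list of patterns and a single tolerance $t\le\eta/2$ serve for the whole set.

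Divide $[0,1]$ into $L$ intervals of length at most $t$. Colour each pair $i<j$ by the interval containing $P_{ij}$. Put $d=\eta/(2L)$, and choose $\zeta\le\eta/8$ small enough for counting to apply to all the listed patterns. Apply regularity, starting from a partition into runs of consecutive players.

Consider a regular block whose rows come from an earlier run than its columns. Call a colour *common* there if its density is at least $d$. Any two common colours realise every listed pattern, so their midpoints differ by less than $\gamma+\eta/2$. The entries with common colours therefore lie in an interval of length $\gamma+\eta$. Move the other entries of the block into that interval, and treat the transposed block using $P_{ji}=1-P_{ij}$.

Set all remaining blocks to a constant. The changed entries have uncommon colours, lie in irregular blocks, or lie within one run. Their fraction is at most $Ld+2\zeta+\zeta+o(1)\le\eta$. ∎

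#### Step 2.2. Bias within a block

**Lemma 5.3.** *Suppose that some numbers lie in an interval of length $w$. Their mean with weights in $[1-\varepsilon,1+\varepsilon]$ differs from their ordinary mean by at most $w\rho^k$.*

*Proof.* Rescale the interval to $[0,1]$, and let $x$ be the ordinary mean. Put

$$K=\frac{1+\varepsilon}{1-\varepsilon}=\Big(\frac{1+\rho^k}{1-\rho^k}\Big)^2.$$

The weighted mean is at most $Kx/(Kx+1-x)$. The excess over $x$ is largest at $x=1/(\sqrt K+1)$, where it equals $(\sqrt K-1)/(\sqrt K+1)=\rho^k$. The lower bound is symmetric. ∎

#### Step 2.3. The rating system

Let $N=\lfloor\omega_m^{-1/4}\rfloor$, and let $\tilde W^{\mathcal P}$ be $\hat W_{\mathcal P}$ with its entries clipped to $[0,2]$. Among partitions with at most $N$ parts, choose $\mathcal P$ to maximise

$$\|\tilde W^{\mathcal P}\|_2^2-\frac{8\log|\mathcal P|}{\log N}.\tag{3}$$

Write $\tilde W=\tilde W^{\mathcal P}$, and output

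$$R=\mathrm{div}(\hat P),\qquad \hat P_{ij}=\frac{\tilde W_{ij}}{\tilde W_{ij}+\tilde W_{ji}},$$

with $0/0$ read as $1/2$. This rule makes no reference to $\mathcal G$.

#### Step 2.4. Accuracy

Work on the event $\|\hat W-W\|_\square\le\omega_m$. The entries of $W$ lie in $[0,2]$. So every partition $\mathcal R$ with at most $N$ parts satisfies

$$\|\tilde W^{\mathcal R}-W_{\mathcal R}\|_1\le N^2\omega_m\le\sqrt{\omega_m},\qquad \big|\,\|\tilde W^{\mathcal R}\|_2^2-\|W_{\mathcal R}\|_2^2\,\big|\le4\sqrt{\omega_m}.$$

Comparing (3) with its value at the trivial partition gives $|\mathcal P|\le\sqrt N$.

Fix $\eta$, and take $\mathcal S$ and $P^*$ from Lemma 5.2. Refine $\mathcal S$ so that $b_i$ varies by at most $\eta$ on each part. Its size remains bounded in terms of $\eta$ and $\mathcal G$.

Let $\mathcal R$ be the common refinement of $\mathcal P$ and $\mathcal S$. For large $m$ it has at most $N$ parts, so it is a competitor in (3). By Pythagoras' theorem,

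$$\|W_{\mathcal R}-W_{\mathcal P}\|_2^2=\|W_{\mathcal R}\|_2^2-\|W_{\mathcal P}\|_2^2\le\frac{8\log|\mathcal S|}{\log N}+8\sqrt{\omega_m}\to0.$$

Thus $\|\tilde W-W_{\mathcal R}\|_1\to0$.

For nonnegative numbers with $x'+y'>0$ we have

$$\Big|\frac{x}{x+y}-\frac{x'}{x'+y'}\Big|\le\frac{|x-x'|+|y-y'|}{x'+y'}.$$

Since $W_{\mathcal R}+W_{\mathcal R}^T=G_{\mathcal R}\ge1-\varepsilon$, it follows that $\|\hat P-W_{\mathcal R}/G_{\mathcal R}\|_1\to0$, with entrywise division.

On each block, $W_{\mathcal R}/G_{\mathcal R}$ is the $G$-weighted mean of $P$, and $P_{\mathcal R}$ is its ordinary mean. Replace $P$ by $P^*$ in both and apply Lemma 5.3. This gives, entrywise,

$$|\hat P-P_{\mathcal R}|\le(\gamma+\eta)\rho^k+Z,\qquad Z\ge0,\quad\|Z\|_1\le C\eta+o(1).\tag{4}$$

Row $i$ of $P_{\mathcal R}$ has mean equal to the average of $b$ over the part containing $i$. That average is within $\eta$ of $b_i$. Hence

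$$|R_i-b_i|\le\gamma\rho^k+2\eta+\mathrm{div}(Z)_i.$$

Let $\xi>\gamma\rho^k$ and take $\eta$ small. By Markov's inequality, the fraction of players with error above $\xi$ is at most $C\eta/(\xi-\gamma\rho^k-2\eta)+o(1)$. All bounds are uniform in $P$ and $q$, and the system does not depend on $\eta$. Letting $\eta\to0$ proves Theorem 4.1(a). ∎

## 6. Optimality of the Solution

We first show that a class of positive width contains games in which the pattern is the only source of information. We then bound how much a system can remember about rematches. Finally, we hide a player's strength where only $k+1$ meetings of one pair could reveal it.

### 6.1 Hard Games

Split the players into sets $\mathcal A$ and $\mathcal B$. Given $u,v\in[0,1]$ and a pattern $Y$, define a game $P^Y$ as follows. Its entries are $u$ for pairs $i<i'$ in $\mathcal A$, $v$ for pairs $j<j'$ in $\mathcal B$, and $p_{Y_{ij}}$ for $i\in\mathcal A$, $j\in\mathcal B$.

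**Lemma 6.1.** *Let $(p_0,p_1)$ be shattered. Given $\mathcal A$, $\mathcal B$ and $\eta>0$, there are $u,v$ such that every $P^Y$ is entrywise within $\eta$ of a game in $\mathcal G$.*

*Proof.* Colour pairs $i<j$ by which of $\lceil1/\eta\rceil$ equal intervals contains $P_{ij}$. By Ramsey's theorem, there is a number $\mathrm{Ram}(l)$ such that any $\mathrm{Ram}(l)$ players include $l$ whose pairs all have one colour. Put $a'=\mathrm{Ram}(|\mathcal A|)$ and $b'=|\mathcal B|\,2^{a'}$.

Realise, within $\eta$, the pattern with $\mathrm{Ram}(b')$ columns whose rows are all the $0/1$ vectors. Keep $b'$ column players of one colour. Choose $a'$ rows on which these columns, in order, run $|\mathcal B|$ times through all of $\{0,1\}^{a'}$. Keep $|\mathcal A|$ of those row players, of one colour.

Any $Y$ is now obtained by taking its $j$th column from the $j$th run. Delete the other players and relabel. ∎

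Take $\eta=m^{-3}$. Fewer than $\kappa m^2$ games are expected in a season. Replacing $P^Y$ by its neighbour in $\mathcal G$ therefore changes the law of the data by $O(1/m)$ in total variation, and changes $b$ by at most $m^{-3}$. We may thus work with $P^Y$ itself.

### 6.2 What a System Can Remember

Fix a game, a schedule and the random seed. For a pair $e$, let $N_e(t)$ count its games up to time $t$, and put $M_e(t)=N_e(t)-q_et$. For a random variable $Z$, write

$$\|Z\|_{(t)}^2=\mathbb E\big(\mathbb E[Z\mid X_t]\big)^2.$$

This measures the part of $Z$ that is visible in the memory at time $t$.

**Lemma 6.2.** *For $t\le\lambda$,*

$$\sum_e\|M_e(t)\|_{(t)}^2\le V:=Cm\min\{n,\,s\log^2m\}.$$

*Proof.* The variances sum to at most $\kappa\lambda m^2=\kappa mn$, which gives the first bound.

For the second, let $K=\lceil\log_2m\rceil$ and $N'_e=\min(N_e(t),K)$. These variables are independent, so their mutual informations with $X_t$ sum to at most the entropy of $X_t$. By Pinsker's inequality,

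$$\sum_e\|N'_e-\mathbb EN'_e\|_{(t)}^2\le\frac{K^2}2\sum_eI(N_e';X_t)\le\frac{K^2sm}2.$$

The remainders contribute $O(1)$ in total, because

$$\mathbb E(N_e(t)-K)_+^2\le\mathbb E\,4^{N_e(t)-K}\le \exp(3\kappa)\,m^{-2}.\qquad∎$$

The next lemma expresses the fact that a system can act on the past only through its current state.

**Lemma 6.3.** *For predictable square-integrable processes $H_e$,*

$$\Big\|\sum_e\int_0^tH_e\,dM_e\Big\|_{(t)}^2\le\kappa\sum_e\int_0^t\|H_e(u)\|_{(u)}^2\,du.$$

*Proof.* Let $F$ be a function of $X_t$. Let $F^{e,u}$ be its value when an extra game of the pair $e$ is inserted at time $u$, averaged over that game's winner. The insertion does not affect $H_e(u)$, which is predictable. The Mecke formula [15, Chapter 4] therefore reads

$$\mathbb E\Big[F\int_0^tH_e\,dN_e\Big]=q_e\int_0^t\mathbb E\big[H_e(u)F^{e,u}\big]\,du.$$

Subtracting the compensator gives

$$\mathbb E\Big[F\int_0^tH_e\,dM_e\Big]=q_e\int_0^t\mathbb E\big[H_e(u)(F^{e,u}-F)\big]\,du.$$

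Almost surely, $F^{e,u}-F$ is a function of $X_{u-}$ and the games after time $u$. Those games are independent of the past. So the right side is unchanged when $H_e(u)$ is replaced by the predictable process $\bar H_e(u)=\mathbb E[H_e(u)\mid X_{u-}]$.

Hence $\sum_e\int H_e\,dM_e$ and $\sum_e\int\bar H_e\,dM_e$ have the same conditional expectation given $X_t$. The martingales $M_e$ are orthogonal, so the second sum has second moment $\sum_eq_e\int_0^t\mathbb E\bar H_e(u)^2du$. Finally, $X_{u-}=X_u$ almost surely for each fixed $u$. ∎

Define iterated integrals by $I_0^e=1$ and $I_h^e(t)=\int_0^tI_{h-1}^e(u-)\,dM_e(u)$. They have second moments $(q_et)^h/h!$. Their generating function is the stochastic exponential

$$\sum_{h\ge0}y^hI_h^e(t)=(1+y)^{N_e(t)}\exp(-yq_et),\qquad y\in\mathbb R,\tag{5}$$

and the series converges in $L^2$. Start from Lemma 6.2 and apply Lemma 6.3 to each pair separately. Induction on $h$ gives

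$$\sum_e\|I_h^e(t)\|_{(t)}^2\le V\,\frac{(\kappa t)^{h-1}}{(h-1)!},\qquad h\ge1.\tag{6}$$

Each additional meeting that the system must recognise thus costs a factor of order $\lambda$.

### 6.3 Hiding a Player's Strength

Let $p_0<p_1$, and use the games $P^Y$ with rate $1$ inside $\mathcal A$ and inside $\mathcal B$. For $i\in\mathcal A$ and $j\in\mathcal B$, draw the *type* $(q_{ij},P_{ij})$ independently from a law $\mu_{i,\theta_i}$, where $\theta_i\in[0,1]$.

**Proposition 6.4.** *Suppose that each $\mu_{i,\theta}$ is a finitely supported probability law on $[1,\kappa]\times\{p_0,p_1\}$, giving mass at least $c>0$ to each of $p_0$ and $p_1$. Suppose that, for some $\tau\in(0,1]$,*

$$\frac{d}{d\theta}\mu_{i,\theta}=\tau\,\nu\otimes(\delta_{p_1}-\delta_{p_0}).$$

*Let $f_i\in[0,1]$ be any outputs of the system, and put $\phi_i(\theta)=\mathbb E_\theta f_i$. Then, for every $\theta\in[0,1]^{\mathcal A}$,*

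$$\sum_{i\in\mathcal A}\Big(\frac{\partial\phi_i}{\partial\theta_i}\Big)^2\le Cc^{-2}V\lambda^k.$$

*Proof.* By Jensen's inequality we may fix the seed. Let $z$ list all the types, and put $\Gamma_i(z)=\mathbb E_zf_i$. Let $E_i$ be the set of pairs joining $i$ to $\mathcal B$. Differentiating the product law gives

$$\frac{\partial\phi_i}{\partial\theta_i}=\tau\sum_{e\in E_i}\sum_{y\in\{0,1\}}(2y-1)\,\mathbb E\int\Gamma_i\big(z_{-e},(x,p_y)\big)\,\nu(dx).\tag{7}$$

We may replace $\nu$ by $\nu'=\nu-\varepsilon\delta_0$. Indeed, a pair of rate zero never plays, so the two added terms cancel.

Suppose that $z_e=(q_e,p_y)$. By (5), changing this rate from $q_e$ to $x\ge0$ multiplies the law of the data by

$$(x/q_e)^{N_e(\lambda)}\exp\big(-(x-q_e)\lambda\big)=\sum_{h\ge0}(x/q_e-1)^hI_h^e(\lambda).$$

Put $a_h(q_e)=\int(x/q_e-1)^h\,\nu'(dx)$. Then $|a_h|\le2\kappa^h$, and $a_h=0$ for $h\le k$ by (2). Therefore

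$$\int\Gamma_i\big(z_{-e},(x,p_y)\big)\,\nu'(dx)=\mathbb E_z\Big[f_i\sum_{h>k}a_h(q_e)I_h^e(\lambda)\Big].$$

The left side does not involve $q_e$. We may average the right side over $z_e$, conditionally on $P_e=p_y$, and substitute in (7). The result is

$$\frac{\partial\phi_i}{\partial\theta_i}=\mathbb E\,\mathbb E_z\Big[f_i\sum_{h>k}Z_{i,h}\Big],\qquad Z_{i,h}=\sum_{e\in E_i}c_e\,a_h(q_e)I_h^e(\lambda).$$

Here $c_e$ is $\pm\tau$ divided by the probability of the value $P_e$, so $|c_e|\le1/c$.

Now fix $z$. The games are then independent over time, so Section 6.2 applies. Use Lemma 6.3 for each $Z_{i,h}$, noting that $h\ge2$. Sum over $i$, using that the sets $E_i$ are disjoint, and apply (6) with index $h-1$. This gives

$$\sum_{i\in\mathcal A}\|Z_{i,h}\|_{(\lambda)}^2\le\frac{4\kappa^{2h}}{c^2}\,V\,\frac{(\kappa\lambda)^{h-1}}{(h-1)!}.$$

Since $\lambda\le1$, Minkowski's inequality yields

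$$\sum_{i\in\mathcal A}\Big\|\sum_{h>k}Z_{i,h}\Big\|_{(\lambda)}^2\le Cc^{-2}V\lambda^k.$$

Each $f_i$ is a function of $X_\lambda$ bounded by one, so $|\mathbb E_z[f_iZ]|\le\|Z\|_{(\lambda)}$ for any $Z$. Averaging over $z$ completes the proof. ∎

Take the $\theta_i$ independent and uniform on $[0,1]$. Let $\mathrm{osc}_i$ be the oscillation of $\phi_i$ in $\theta_i$, with the other coordinates fixed. It is at most $\int_0^1|\partial\phi_i/\partial\theta_i|\,d\theta_i$. The hypothesis of Theorem 4.1(b) says that $V\lambda^k=o(m)$. So, for fixed $c$, the Cauchy–Schwarz inequality gives

$$\frac1m\sum_{i\in\mathcal A}\mathbb E\,\mathrm{osc}_i\to0,\tag{8}$$

uniformly over systems and over the laws $\mu_{i,\theta}$.

Both remaining proofs use the family

$$\mu_\theta=(1-\theta)\big(\nu_-\otimes\delta_{p_1}+\nu_+\otimes\delta_{p_0}\big)+\theta\big(\nu_+\otimes\delta_{p_1}+\nu_-\otimes\delta_{p_0}\big).$$

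Its derivative is $\nu\otimes(\delta_{p_1}-\delta_{p_0})$, and it gives $p_1$ the mass $\frac12+(\theta-\frac12)\varepsilon$.

*Proof of Theorem 4.1(b).* Let $p_0<p_1$ be shattered, and put $\Delta=p_1-p_0$ and $\bar p=(p_0+p_1)/2$. Given $\xi<\varepsilon\Delta/2$, choose $\eta\in(0,1/2)$ with

$$(\tfrac12-\eta)\varepsilon\Delta-2\eta>\xi.$$

Take $|\mathcal A|=\lfloor\eta m\rfloor$, $\mu_{i,\theta}=\mu_\theta$ and $f_i=\mathbf 1\{R_i>\bar p\}$.

For $i\in\mathcal A$, the score $b_i$ is within $\eta$ of the mean of $P_{ij}$ over $j\in\mathcal B$. With probability $1-o(1)$, that mean is within $\eta$ of $\bar p+(\theta_i-\frac12)\varepsilon\Delta$. On this event, player $i$ has error above $\xi$ in each of two cases: $\theta_i\le\eta$ and $f_i=1$, or $\theta_i\ge1-\eta$ and $f_i=0$.

The probability of such an error is therefore at least

$$\mathbb E\int_0^\eta\big[\phi_i|_{\theta_i=u}+1-\phi_i|_{\theta_i=1-u}\big]\,du-o(1)\ \ge\ \eta\,(1-\mathbb E\,\mathrm{osc}_i)-o(1).$$

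By (8), the expected fraction of players with error above $\xi$ is at least $\eta^2-o(1)$. So $\xi$ is not attainable. Taking the supremum over shattered pairs finishes the proof. ∎

*Proof of Theorem 4.4.* Put $w=\tau\varepsilon/2$ and $L=\lfloor(1-\tau)/w\rfloor+1$, so that $L\le1/w$. Give each test player an independent uniform level $l_i\in\{0,\dots,L-1\}$, and use

$$\mu_{i,\theta}=\tau\mu_\theta+l_iw\,\delta_{(1,p_1)}+(1-\tau-l_iw)\,\delta_{(1,p_0)}.$$

Given the levels, Proposition 6.4 applies with $c=\tau(1-\varepsilon)/2$. The strength of player $i$ is $x_i=c+l_iw+2w\theta_i$.

Let $J_l=c+[lw,(l+1)w]$. Then $J^-=J_0$ lies in $[0,\tau]$ and $J^+=J_L$ lies in $[1-\tau,1]$. Given $l_i=l$, the strength is uniform on $J_l$ if $\theta_i<1/2$, and uniform on $J_{l+1}$ if $\theta_i>1/2$.

Under the round robin, the law of the data depends only on the strengths. Telescoping over $l$ therefore gives

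$$\mathbb E[R_i\mid x_i\in J_L]-\mathbb E[R_i\mid x_i\in J_0]=2L\,\mathbb E\big[R_i\,\mathrm{sgn}(\theta_i-\tfrac12)\big].$$

In the last expectation, replace the round robin by the schedule drawn with the types. The absolute changes, summed over $i$ and divided by $m$, are at most $\mathrm{dep}+o(1)$.

After the replacement, the expectation is at most $\mathbb E\,\mathrm{osc}_i$ in absolute value, with $f_i=R_i$. Now use (8) and $2L\le4/(\tau\varepsilon)$. ∎

## 7. A Measurement of Idiosyncrasy

Theorem 4.1 identifies the width as the quantity that controls schedule dependence. We now compute it for some common classes.

A game is *strongly transitive* if the players can be ordered so that $P_{il}\ge P_{jl}$ for all $l$ whenever $i$ precedes $j$. This includes the Bradley–Terry games. It is *weakly transitive* if they can be ordered so that $P_{ij}\ge1/2$ whenever $i$ precedes $j$.

**Proposition 7.1.** *The following classes have width zero:*

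1. *strongly transitive games;*
2. *games in which $P$ or $A$ has rank at most a fixed $d$, including the multidimensional Elo and disc models of [4, 5];*
3. *games in which $P_{ij}$ is the probability that $i$ is above $j$ in a random ranking, with any distribution.*

*Weakly transitive games have width $1/2$. For $w\le1/2$, the games entrywise within $w$ of a Bradley–Terry game have width $2w$.*

*Proof.* Let $p_0<p_1$, and let the tolerance be small.

In class 1, one of any two rows dominates the other. So the $2\times2$ identity pattern cannot be realised.

In class 2, subtract the threshold $(p_0+p_1)/2$ from $P$, or its logit from $A$. The result has rank at most $d+1$, so any $d+2$ rows have a linear dependence. No column can have strict signs matching the nonzero coefficients of that dependence. The pattern with $d+2$ rows and all possible columns therefore fails.

For class 3 we use a counting argument known from voting theory [2]. Take a random $l\times l$ sign matrix $\Sigma$. By Hoeffding's inequality and a union bound over the $(2l)!$ rankings, some $\Sigma$ makes both $\sum\Sigma_{ij}$ and all the sums $\sum\Sigma_{ij}\mathbf 1\{u_i\text{ above }v_j\}$ of size $O(l^{3/2}\sqrt{\log l})$. Averaging over rankings gives $\sum\Sigma_{ij}P_{u_iv_j}=o(l^2)$. Realising the pattern of $\Sigma$ within $\eta$ would make this sum at least $((p_1-p_0)/2-\eta-o(1))\,l^2$.

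For weakly transitive games, $(1/2,1)$ is shattered by placing all row players first. If $p_0<1/2<p_1$, the identity pattern creates a four-cycle, so no wider pair is shattered.

In the last class, $(1/2-w,1/2+w)$ is shattered. Realising the identity pattern with a wider pair would give the nearby Bradley–Terry game two rows of which neither dominates. ∎

### 7.1 Rock, Paper, and Scissors

Take three equal groups that beat one another cyclically with probability $p\in(1/2,1)$, with even games inside each group. Under a round robin, every final Elo score is zero.

Now let Rock and Scissors meet at rate $\kappa$, and all other pairs at rate $1$. Zero no longer solves the stability equation. By symmetry and uniqueness, the solution is that of a three-player equation and does not depend on $m$. Elo's bias therefore persists however many games are played.

These games have rank at most three. The system of Section 5, with $k=1$, removes the bias as soon as $n\to\infty$ and $s/\log m\to\infty$.

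### 7.2 Measuring Intransitivity from Sparse Data

The intransitivity statistic of [13] compares the Frobenius norms of the cyclic and transitive parts of $A$. Its authors expected that estimating it would need a large dataset. For classes of width zero with bounded advantages, any diverging number of games per player suffices.

Indeed, when $\gamma=0$, Lemma 5.2 gives $\|P-P_{\mathcal R}\|_1\le3\eta$. Together with (4), this shows that $\|\hat P-P\|_1\to0$ in probability. Clipping $\sigma^{-1}(\hat P)$ to the known range gives an estimate $\hat A$ with $\|\hat A-A\|_2\to0$.

The two parts of $A$ are orthogonal projections of it, so both normalised norms are estimated consistently. The statistic is then estimated consistently whenever the normalised norm of the transitive part stays away from zero.

## 8. Conclusion

Whether ratings can be freed from the schedule is decided by the width of the class of games. At width zero, sparse data suffice, however intransitive the game. At positive width, the error falls along a Chebyshev staircase, and each step requires the system to see and remember one more meeting of the same pair. Changing the notion of rating does not help. With unlimited data, an iterative system needs one equation for every pair of players to reproduce round-robin Elo scores.

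Some questions remain. The search in Step 2.3 is exhaustive, and our use of the regularity lemma gives no practical rate of convergence. For general classes the two bounds differ by the factor $1+\rho^{2k}$, and we have not located the error at the jumps of the staircase. Schedules that react to the ratings, or that exclude some pairs entirely, are outside the upper bound proved here.

## References

1. M. Aliakbarpour, A. McGregor, J. Nelson and E. Waingarten. Estimation of entropy in constant space with improved sample complexity. arXiv:2205.09804, 2022.
2. N. Alon. Voting paradoxes and digraphs realizations. *Adv. Appl. Math.* 29, 2002.
3. N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44, 1997.
4. D. Balduzzi, K. Tuyls, J. Perolat and T. Graepel. Re-evaluating evaluation. *NeurIPS*, 2018.
5. Q. Bertrand, W. M. Czarnecki and G. Gidel. On the limitations of the Elo, real-world games are transitive, not additive. *AISTATS*, 2023.
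6. S. Bhattacharya and S. Chatterjee. Matrix completion with data-dependent missingness probabilities. arXiv:2106.02290, 2021.
7. N. Bousquet, A. Lagoutte, Z. Li, A. Parreau and S. Thomassé. Identifying codes in hereditary classes of graphs and VC-dimension. *SIAM J. Discrete Math.* 29, 2015.
8. S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43, 2015.
9. S. Chatterjee. A deterministic theory of low rank matrix completion. arXiv:1910.01079, 2019.
10. Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.
11. I. Diakonikolas, T. Gouleakis, D. M. Kane and S. Rao. Communication and memory efficient testing of discrete distributions. *COLT*, 2019.
12. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
13. A. H. Hamilton, A. Kalenkova and M. Roughan. Elo ratings in the presence of intransitivity. arXiv:2412.14427, 2024.
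14. J. Komlós and M. Simonovits. Szemerédi's regularity lemma and its applications in graph theory. In *Combinatorics, Paul Erdős is Eighty*, Vol. 2, 1996.
15. G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
16. L. Lovász and B. Szegedy. Regularity partitions and the topology of graphons. In *An Irregular Mind*, Springer, 2010.
17. *Optimal sample complexity for streaming entropy estimation.* arXiv:2612.32352, 2026.
18. H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *J. Mach. Learn. Res.* 17, 2016.
19. N. B. Shah, S. Balakrishnan, A. Guntuboyina and M. J. Wainwright. Stochastically transitive models for pairwise comparisons: statistical and computational issues. arXiv:1510.05610, 2015.
20. N. B. Shah and M. J. Wainwright. Simple, robust and optimal ranking from pairwise comparisons. arXiv:1512.08949, 2015.
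21. S. Tang, Y. Wang and C. Jin. Is Elo rating reliable? A study under model misspecification. arXiv:2502.10985, 2025.
22. Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.
23. Z. Zeng, S. Balakrishnan, Y. Han and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
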